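# Approximation Schemes for Facility Location with Convex Power Costs in Every Metric, and for Fuzzy c-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated facility location problems in which serving a fraction $x$ of a customer's demand from distance $d$ costs an amount proportional to $d^\alpha x^p$, for fixed $\alpha>0$ and $p>1$. The case $\alpha=1$, $p=2$ is the separable quadratic problem on which Günlük and Linderoth tested the perspective reformulation. We show that the problem has a randomized polynomial-time approximation scheme in arbitrary metric spaces, and that its perspective relaxation has a bounded integrality gap. We also give such a scheme when the opening costs are replaced by a bound $k$ on the number of facilities. Consequently, fuzzy c-means clustering with any fixed fuzzifier has a randomized polynomial-time approximation scheme, even when the number of centers and the dimension are both part of the input. For $p=1$ these problems include metric facility location, $k$-median and Euclidean $k$-means, which are APX-hard. The running times are polynomial for fixed $\alpha$, $p$ and accuracy, but their exponents are too large for practical use.

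**Key words.** Mixed-integer nonlinear programming – perspective relaxation – facility location – fuzzy clustering – approximation schemes

## 1. Introduction

The separable quadratic uncapacitated facility location problem (SQUFL) of Günlük, Lee and Weismantel [15] is a standard test problem in mixed integer nonlinear programming. Günlük and Linderoth [16] found that its perspective relaxation leaves a gap of about one percent or less on random instances whose cost coefficients are proportional to distances. This raises the question of whether metric instances are intrinsically easy to approximate. The linear problem suggests that they are not, since it is APX-hard [14]. We show that the nonlinear problem behaves differently.

Let $M$ be a set of sites with opening costs $c_i\ge0$, and let $N$ be a set of customers with weights $w_j>0$. Let $d$ be a metric on $M\cup N$, where distinct points may be at distance zero. For fixed rational numbers $\alpha>0$ and $p>1$, consider

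$$z^*=\min\Big\{\sum_i c_iz_i+\sum_{i,j}w_jd_{ij}^\alpha x_{ij}^p \ \Big|\ \sum_i x_{ij}=1,\ \ 0\le x_{ij}\le z_i,\ \ z\in\{0,1\}^M\Big\}. \tag{1}$$

The perspective relaxation [12, 16] allows $z\in[0,1]^M$ and replaces $x_{ij}^p$ by $x_{ij}^p/z_i^{p-1}$. We denote its value by $z^{PR}$.

By an *approximation scheme* we mean a randomized algorithm that, for each fixed $\varepsilon>0$, runs in polynomial time and returns a feasible solution whose cost is at most $1+\varepsilon$ times the optimum with probability at least $1/2$.

**Theorem 1.** *For fixed $\alpha>0$ and $p>1$, problem (1) has an approximation scheme, with the metric as part of the input. Moreover, $z^*\le Cz^{PR}$, where $C$ depends only on $\alpha$ and $p$.*

**Theorem 2.** *For fixed $\alpha>0$ and $p>1$, problem (1) with $c=0$ and the additional constraint $\sum_i z_i\le k$ has an approximation scheme, with $k$ and the metric as part of the input.*

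The continuous version of the second problem, with squared Euclidean distances, is the *fuzzy c-means* problem of Dunn [9] and Bezdek [3]. Given rational points $y_1,\dots,y_n\in\mathbb R^m$, it asks for

$$\min\Big\{\sum_{i=1}^k\sum_{j=1}^n w_jx_{ij}^p\|y_j-\zeta_i\|^2\ \Big|\ \zeta_i\in\mathbb R^m,\ \ x\ge0,\ \ \sum_i x_{ij}=1\Big\}. \tag{2}$$

**Theorem 3.** *For every fixed fuzzifier $p>1$, problem (2) has an approximation scheme, with $k$ and $m$ as part of the input.*

Blömer, Brauer and Bujna [4] gave approximation schemes for (2) when $k$ is constant. For general $k$, comparison with $k$-means loses a factor $k^{p-1}$, and we know of no earlier guarantee independent of $k$. The work on SQUFL known to us concerns formulations and exact methods [11, 15, 16].

Our starting point is a closed form for the transportation cost. Put $\beta=p-1$ and $s=\alpha/\beta$. For a point $x$ and a set $S$ of sites, define the *potential* and the *soft distance*

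$$u_x(S)=\sum_{i\in S}d(x,i)^{-s},\qquad r_x(S)=u_x(S)^{-1/s},$$

with values in $[0,\infty]$. By Hölder's inequality, the transportation cost of $S$ is

$$f(S)=\sum_j w_j\,r_j(S)^\alpha=\sum_jw_j\,u_j(S)^{-\beta}.$$

A ball of radius $R$ around $x$ contains at most $(R/r_x(S))^s$ open sites. Thus, wherever the number of sites grows rapidly with the radius, the distant sites dominate the potential. This fact takes the place of a dimension assumption and lets us approximate the metric by a tree of dense blocks.

Section 2 solves an optimization problem on such trees, and Section 3 constructs them. Section 4 relates the techniques to earlier work. Section 5 proves the three theorems, and Section 6 concludes.

**Notation.** We write $a\lesssim b$ or $a=O(b)$ when $a\le Cb$ for a constant $C$ depending only on $\alpha$ and $p$. Closed balls are written $\mathrm{ball}(x,r)$, and $c(S)=\sum_{i\in S}c_i$. We treat powers and random real numbers as exact. Polynomially many bits suffice for the estimates.

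We often use the following fact. If each distance $d_i$ from $x$ to a site of $S$ grows by at most $t$, then $r_x(S)$ grows by at most $t$. Indeed, the partial derivatives $(r_x(S)/d_i)^{s+1}$ are nonnegative and sum to at most one. In particular,

$$r_x(S)\le r_y(S)+d(x,y). \tag{3}$$

## 2. Potentials on a Tree

### 2.1. The Model

**Definition 1.** An *$\Omega$-tree* on a finite set is a rooted tree of subsets. The root is the whole set, and the children of each internal node partition that node. Each internal node $v$ has a number $a_v>0$ and a matrix $G^v$, indexed by its children, with entries in $[a_v,\Omega a_v]$. Each internal child $h$ of $v$ satisfies $a_h\ge2a_v$.

Some points of the ground set are sites. For a set $S$ of sites and a point $x$ in a leaf $v$, let $\tilde u^v_x(S)=\infty$ if $S\cap v\ne\emptyset$, and let $\tilde u^v_x(S)=0$ otherwise. If $x$ lies in the child $h$ of $v$, let

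$$\tilde u^v_x(S)=\tilde u^h_x(S)+\sum_{h'}G^v_{hh'}\,|S\cap h'|.$$

We omit the superscript at the root.

**Definition 2.** A *terminal* $j$ is a point together with a nonincreasing function $\varphi_j:[0,\infty]\to\mathbb R_+$ and a nonincreasing integrable function $\lambda_j:[0,\infty)\to\mathbb R_+$ such that

$$\varphi_j(u)-\varphi_j(u')\le\lambda_j(u)(u'-u)\qquad(u\le u'<\infty).$$

Both functions are assumed to be efficiently computable. We put $\mu_j(t)=\int_t^\infty\lambda_j$ and call $\mu_j=\mu_j(0)$ the *mass* of $j$.

Since $u\lambda_j(u)\le\mu_j$, we have

$$\varphi_j((1-\varepsilon)u)\le\varphi_j(u)+2\varepsilon\mu_j\qquad(0\le\varepsilon\le1/2). \tag{4}$$

### 2.2. A Dynamic Program

The reference set $B$ in the next lemma is needed only for Theorem 2.

**Lemma 1.** *Fix $\Omega\ge1$ and $\varepsilon_1,\varepsilon_2\in(0,1/2]$, and let $\gamma=\varepsilon_1/(4\Omega)$. Suppose we are given an $\Omega$-tree, terminals, $n$ sites with costs $c_i$, a set $B$ of sites and an integer $k\le n$. In polynomial time one can find a set $S$ of $k$ sites such that every set $O$ of $k$ sites satisfies*

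$$c(S)+\sum_j\varphi_j(\tilde u_j(S))\le c(O)+\sum_j\varphi_j\big((1-\varepsilon_1)\tilde u_j(O)\big)+\varepsilon_2\sum_{j\in\mathcal A}\mu_j.$$

*Here $\mathcal A$ is the set of terminals that lie in an active node, and an internal node $v$ is active if $|(O\triangle B)\cap v|>\gamma|O\cap v|$.*

*Proof.* Fix an integer $T\ge\max\{(3\Omega/\varepsilon_2)^2,2/\varepsilon_1\}$. For $S\subseteq v$ let

$$\Phi_v(S,t)=c(S)+\sum_{j\in v}\varphi_j(t+\tilde u^v_j(S)).$$

A state is a triple $(v,k,t)$, where $k$ is at most the number of sites in $v$. At the root, $t=0$. At a child of $v$, $t$ ranges over the multiples of $a_v/T$ in $[0,2(n\Omega+1)a_v]$. There are polynomially many states, and the condition $a_h\ge 2a_v$ keeps all values used below in range.

For each state we store a $k$-subset of $v$, whose value under $\Phi_v(\cdot,t)$ we call $\Phi^*(v,k,t)$. We prove by induction that, for every $k$-set $O\subseteq v$,

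$$\Phi^*(v,k,t)\le c(O)+\sum_{j\in v}\varphi_j\big(t+(1-\varepsilon_1)\tilde u^v_j(O)\big)+\varepsilon_2\sum_{j\in\mathcal A_v}\mu_j(t), \tag{5}$$

where $\mathcal A_v$ is defined using only the active nodes in the subtree of $v$.

If $k=0$ or $v$ is a leaf, we store the $k$ cheapest sites. Otherwise we generate candidates in two ways and store the best one. Write $a=a_v$ and $G=G^v$, and let $k^*_h=|O\cap h|$, $b_h=|B\cap h|$ and $e^*=Gk^*$. Note that $e^*_h\ge ka$.

*First method.* Let $t_h$ be $t+(Gb)_h-\Omega\gamma ka$, rounded down to a multiple of $a/T$. Minimize $\sum_h\Phi^*(h,n_h,t_h)$ over the count vectors $\mathbf n$ with $\sum_h n_h=k$ and $\sum_h|n_h-b_h|\le\gamma k$, if there are any. This is a knapsack problem with two polynomially bounded integer constraints. The candidate is the union of the corresponding stored sets.

Every feasible $\mathbf n$ satisfies $t+(G\mathbf n)_h\ge t_h$, so the value of the candidate is at most this minimum. If $v$ is not active, then $k^*$ is feasible and

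$$t_h\ge t+e^*_h-2\Omega\gamma ka-a/T\ge t+(1-\varepsilon_1)e_h^*.$$

In this case (5) follows from the induction hypothesis.

*Second method.* Put $\Lambda_h=\sum_{j\in h}\lambda_j(t+ka)$ and $\Lambda=\sum_h\Lambda_h$. Enumerate all sequences $h_1,\dots,h_T$ of children, and set $e_h=(k/T)\sum_lG_{hh_l}$. Let $t_h$ be $t+e_h$ rounded up to a multiple of $a/T$.

If the $h_l$ are drawn independently with probabilities $k^*_h/k$, then $e_h$ has mean $e^*_h$ and standard deviation at most $\Omega ka/\sqrt T$. Hence some sequence satisfies

$$\sum_h\Lambda_h|e_h-e^*_h|\le\Lambda\Omega ka/\sqrt T. \tag{6}$$

Next, order the children. Enumerate all divisions of them into at most $2T+1$ intervals, together with a prescribed total count for each interval. The totals must sum to $k$, and each interval with more than one child must have total at most $k/T$. Some division agrees with $k^*$: if the intervals are formed greedily, then any two consecutive ones have combined total greater than $k/T$.

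For each interval, choose a probability distribution over the count vectors with the prescribed total, so as to minimize

$$\sum_h\mathbb E\,\Phi^*(h,n_h,t_h)+\sum_h\Lambda_h\big(e_h-(G\,\mathbb E\mathbf n)_h\big)_+ . \tag{7}$$

This is a linear program of polynomial size. A distribution for one interval is represented by a unit flow in the acyclic graph whose nodes are pairs of a position and a partial sum. Decompose each optimal flow into polynomially many paths. Every choice of one path per interval gives a candidate with exactly $k$ sites, and there are polynomially many choices.

Both $t_h$ and $t+(G\mathbf n)_h$ are at least $t+ka$. The candidate for $\mathbf n$ therefore has value at most

$$\sum_h\Phi^*(h,n_h,t_h)+\sum_h\Lambda_h\big(t_h-t-(G\mathbf n)_h\big)_+ .$$

Choose the paths independently at random according to the flows. Intervals with one child are deterministic, so $(G\mathbf n)_h$ has variance at most $(\Omega a)^2k^2/T$. The best candidate thus exceeds the optimum of (7) by at most $\Lambda(\Omega ka/\sqrt T+a/T)$.

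Now take the sequence in (6) and a division that agrees with $k^*$. Evaluate (7) at $k^*$ and apply the induction hypothesis to the children. Replacing $t_h$ by $t+e^*_h$ inside the functions $\varphi_j$ costs at most $\Lambda_h(e^*_h-e_h)_+$. By (6), the best candidate exceeds the first two terms on the right of (5) by at most

$$\frac{3\Omega}{\sqrt T}\Lambda ka+\varepsilon_2\sum_{j\in v}\mu_j(t+ka)\le\varepsilon_2\sum_{j\in v}\big(ka\,\lambda_j(t+ka)+\mu_j(t+ka)\big)\le\varepsilon_2\sum_{j\in v}\mu_j(t).$$

This proves (5) when $v$ is active. At the root, (5) is the statement of the lemma. ∎

## 3. Potentials in an Arbitrary Metric

### 3.1. A Random Decomposition

Individual distances may be badly distorted by a tree. The next lemma shows that the potentials of two prescribed measures can still be nearly preserved at each point, in expectation.

**Lemma 2.** *For every $\varepsilon_0>0$ there is a constant $\Omega=\Omega(\varepsilon_0,s)$ with the following property. Given a finite metric space and nonnegative measures $\nu_1,\nu_2$ on it, one can sample in polynomial time an $\Omega$-tree such that $\tilde u_x(S)=\sum_{i\in S}\tilde d(x,i)^{-s}$ for a symmetric function $\tilde d\ge d$. Moreover, let $x$ be a point, let $\rho>0$ and $\nu\in\{\nu_1,\nu_2\}$, and let $\chi$ be a nonnegative measure with $\chi(\mathrm{ball}(x,r))\le\nu(\mathrm{ball}(x,2r))$ for all $r\ge\rho$. Then*

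$$\mathbb E\sum_y\chi_y\Big(\max\{d(x,y),\rho\}^{-s}-\max\{\tilde d(x,y),\rho\}^{-s}\Big)\le\varepsilon_0\sum_y\nu_y\max\{d(x,y),\rho\}^{-s}.$$

*Proof.* We may assume that there is a positive distance. Let $d_{\min}$ be the least one. Let $\delta\le1/32$ be small, with $1/\delta$ an integer and $\delta^{-s/\delta}\ge2$. Draw $\xi$ uniformly from $\{1,\dots,1/\delta\}$ and define the scales $L_\ell=d_{\min}\delta^{\xi-\ell/\delta}$ for $\ell\in\mathbb Z$. Let $H$ be the first index for which $L_H$ is at least the diameter.

For each scale $L=L_\ell$ with $0<\ell<H$, form a random partition as follows. Give each point $y$ the weight

$$\omega_y=\sum_{\nu\in\{\nu_1,\nu_2\}}\frac{\nu_y}{\nu(\mathrm{ball}(y,2L))},$$

where $0/0=0$. Order the points of positive weight by independent exponential clocks with rates $\omega_y$, and draw $R$ uniformly from $[L/4,L/2]$. Assign each point to the first point in this order that lies within distance $R$. Group the unassigned points into classes at distance zero. All parts have diameter at most $L$.

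The nodes at level $\ell$ are the parts of the common refinement of the partitions at scales $L_\ell,\dots,L_{H-1}$. The root has level $H$. The leaves, at level $0$, are the classes at distance zero.

If $x$ and $y$ lie in different children $h,h'$ of a node at level $\ell$, put

$$\tilde d(x,y)=\tilde d(h,h')=\max\Big\{L_{\ell-1},\ \max_{x'\in h,\,y'\in h'}d(x',y')\Big\}\le L_\ell .$$

Within a leaf put $\tilde d=0$. Let $G_{hh'}=\tilde d(h,h')^{-s}-L_{\ell+1}^{-s}$ for $h\neq h'$, and let $G_{hh}=L_\ell^{-s}-L_{\ell+1}^{-s}$. At the root, omit the subtracted terms. The entries telescope to $\tilde d^{-s}$. We obtain an $\Omega$-tree with $a_v=L_\ell^{-s}/2$ and $\Omega=2\delta^{-s/\delta}$.

Fix $x$ and $\nu$, and let $V(r)=\nu(\mathrm{ball}(x,r))$. Consider one scale $L$ and a point $y$ with $d(x,y)\le r\le L/8$ and $V(r)>0$. Put $W(t)=\omega(\mathrm{ball}(x,t))$. The normalization gives $W(L)\le2$ and $W(r)\ge V(r)/V(3L)$.

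The points $x$ and $y$ stay together if the first point of $\mathrm{ball}(x,R+r)$ lies in $\mathrm{ball}(x,R-r)$. Since $1-t\le\ln(1/t)$, they are separated with probability at most

$$\frac4L\int_{L/4}^{L/2}\ln\frac{W(R+r)}{W(R-r)}\,dR\le\frac{8r}L\ln\frac{W(L)}{W(r)}\le\frac{8r}{L}\ln\frac{2V(3L)}{V(r)}. \tag{8}$$

Let $r_y=\max\{d(x,y),\rho\}$, $U=\sum_y\nu_yr_y^{-s}$ and $\psi(r)=V(r)r^{-s}$. The sum of $\psi$ over any geometric sequence of radii that are at least $\rho$, with ratio at least two, is $O(U)$. Group the points by the radius $r=2^l\rho$, $l\ge0$, for which $r/2<r_y\le r$. Each group satisfies $\sum\chi_yr_y^{-s}\le4^s\psi(2r)$. In particular, $\sum_y\chi_yr_y^{-s}\lesssim U$.

With probability at least $1-2\delta$, there is an index $\ell$ with $L_{\ell-1}/\delta\le r_y\le\delta L_\ell$. Suppose also that no partition at a scale $L\ge r_y/\delta$ separates $x$ from $y$. Then $\tilde d(x,y)\le r_y+2L_{\ell-1}\le(1+2\delta)r_y$. Apart from such separations, the expected loss is therefore $O(\delta U)$.

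To bound the loss from separations, apply (8) with radius $2r$ to each group with $V(2r)>0$. The other groups have no $\chi$-mass. The inequality $\ln t\le t$ gives

$$\psi(2r)\ln\frac{2V(3L)}{V(2r)}\lesssim\psi(2r)\ln\frac Lr+\psi(3L).$$

The expected loss from separations is thus at most a constant times

$$\sum_r\ \sum_{L\ge r/(2\delta)}\frac rL\Big(\psi(2r)\ln\frac Lr+\psi(3L)\Big)\lesssim\delta\ln(1/\delta)\,U.$$

Here the first term is summed over $L$ first, and the second over $r$ first. A small enough $\delta$ completes the proof. ∎

### 3.2. Capped Transportation Costs

The function $u^{-\beta}$ is not Lipschitz near zero, so we cap it. Given radii $q_j\ge0$ and a set $F$ of sites, define

$$\rho_j=\min\{q_j,r_j(F)\},\qquad f_q(F)=\sum_jw_j\rho_j^\alpha,\qquad J_i(F)=\sum_{j:\rho_j>0}w_j\rho_j^\alpha\min\{1,(\rho_j/d_{ij})^s\}.$$

The number $J_i(F)$ measures the influence of site $i$.

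**Lemma 3.** *Given $F_0\subseteq M$ and prices $\pi_i\ge0$, one can find in polynomial time a set $F\supseteq F_0$ such that $J_i(F)\le\pi_i$ for all $i\notin F$ and $\pi(F\setminus F_0)\lesssim f_q(F_0)$.*

*Proof.* Start from $F=F_0$ and add sites with $J_i(F)>\pi_i$ as long as there are any. Let $U_j=q_j^{-s}+u_j(F)$, so that $\rho_j^{-s}\le U_j\le2\rho_j^{-s}$. Since $1-(1+t)^{-\beta}\ge(1-2^{-\beta})\min\{1,t\}$, adding $i$ decreases $\sum_jw_jU_j^{-\beta}$ by at least a constant times $J_i(F)$. Initially this sum is at most $f_q(F_0)$. ∎

We now fix $F$ as open and turn the customers into terminals. Let $0<\eta\le1$. For each customer with $\rho_j>0$, attach a new point $j'$ to $j$ by an edge of length $\eta\rho_j$. At $j'$ place a *customer terminal* with

$$\varphi_j(u)=w_j\max\{q_j^{-s},\,u_j(F)+u\}^{-\beta},\qquad\lambda_j(u)=\beta w_j\max\{\rho_j^{-s},u\}^{-\beta-1}.$$

These functions satisfy Definition 2, and the total mass is $p\,f_q(F)$. Sample the tree of Lemma 2 with $\nu_1$ giving weight $\lambda_j(0)$ to each $j'$ and with any $\nu_2$. The available sites are $M\setminus F$.

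**Lemma 4.** *Every $S\subseteq M\setminus F$ satisfies $f_q(F\cup S)\le\sum_j\varphi_j(\tilde u_{j'}(S))$. For each fixed $O\subseteq M\setminus F$,*

$$\sum_j\varphi_j\big((1-\varepsilon_1)\tilde u_{j'}(O)\big)\le f_q(F\cup O)+\mathcal E,$$

*where $\mathcal E\ge0$ and $\mathbb E\,\mathcal E\lesssim(\eta^{\min\{\alpha,1\}}+\varepsilon_1)f_q(F)+\varepsilon_0\eta^{-s}\sum_{i\in O}J_i(F)$.*

*Proof.* The first claim holds because $\tilde u_{j'}\le u_j$. For the second, there are three errors.

- Moving $j$ to $j'$ increases its capped soft distance, which is at most $\rho_j$, by at most $\eta\rho_j$. This costs $O(\eta^{\min\{\alpha,1\}})f_q(F)$ in total.
- Replacing $d$ by $\tilde d$ costs at most $\sum_{i\in O}\sum_j\lambda_j(0)\big(d(i,j')^{-s}-\tilde d(i,j')^{-s}\big)$. Apply Lemma 2 with $x=i$, $\chi=\nu_1$ and $\rho$ smaller than all $d(i,j')$. The expected contribution of $i$ is at most $\varepsilon_0\sum_j\lambda_j(0)(d_{ij}+\eta\rho_j)^{-s}\le\varepsilon_0\beta\eta^{-s}J_i(F)$.
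- The factor $1-\varepsilon_1$ costs at most $2\varepsilon_1p\,f_q(F)$, by (4). ∎

## 4. Connections to Earlier Work

### 4.1. Decompositions and Dense Problems

The partition at a single scale is that of Calinescu, Karloff and Rabani [5]. The volume-ratio estimate (8) follows Fakcharoenphol, Rao and Talwar [10] and Mendel and Naor [19]. In a general metric its logarithm is unbounded. Lemma 2 absorbs that logarithm into the potential at the larger scale.

The sampling step in Lemma 1 is the exhaustive sampling method of Arora, Karger and Karpinski [1]. We use it at every node of a deep tree, so the errors must not accumulate with the depth. The decreasing bounds $\lambda_j$ make them telescope.

### 4.2. Facility Location with Linear Costs

For $p=1$, approximation schemes are known when the metric has bounded doubling dimension or comes from a graph with an excluded minor [7, 8, 13]. Section 5.2 borrows two ideas from [7, 8]: matching the isolated facilities of two solutions, and deleting unmatched facilities to make room for others.

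The radii in Section 5.1 are a variant of those of Mettu and Plaxton [20]. The proof of (12) is a scalar case of the leverage-score argument of Cohen et al. [6]. The candidate centers in Section 5.3 come from Inaba, Katoh and Imai [17].

## 5. Applications

### 5.1. Facility Location with Opening Costs

We first choose caps that lose nothing. Let

$$t_i=\min\{t\ge0: w(\mathrm{ball}(i,t))\,t^\alpha\ge c_i\},\qquad m_j=\min_i(d_{ij}+t_i),\qquad K=2+2^{1/\alpha}.$$

We write $f_{Km}$ for the capped cost with $q_j=Km_j$.

**Lemma 5.** *Given $S\subseteq M$, one can find in polynomial time a set $S'\supseteq S$ with $f(S')+c(S'\setminus S)\le f_{Km}(S)$.*

*Proof.* Call $j$ capped if $r_j(S)>Km_j$. Choose a capped customer $j$ with least $m_j$, and let $i$ attain $m_j$. By (3), $r_i(S)>(K-1)m_j$, so $i\notin S$.

Every customer $l\in\mathrm{ball}(i,t_i)$ has $r_l(S)\ge(K-2)t_i$. If $l$ is capped, then also $Km_l\ge Km_j\ge Kt_i$. Thus $l$ contributes at least $2w_lt_i^\alpha$ to $f_{Km}(S)$, and at most $w_lt_i^\alpha$ after $i$ is added. Adding $i$ therefore decreases $f_{Km}$ by at least $c_i$. Repeat until no customer is capped. ∎

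The perspective relaxation supplies a cheap set of sites whose capped cost is bounded. Let $(x,z)$ be feasible for it, and define $P_j\ge0$ by $P_j^\alpha=\sum_id_{ij}^\alpha x_{ij}^p/z_i^{p-1}$. Let $R_j$ be the least radius with $z(\mathrm{ball}(j,R_j))\ge1/2$.

**Lemma 6.** *Let $0<\sigma\le1$, and let $F_0$ contain each site $i$ independently with probability $\sigma z_i$. For $a\in\{\alpha,\alpha+s\}$,*

$$\mathbb E\min\{R_j,r_j(F_0)\}^a\lesssim\sigma^{-a/s}P_j^a. \tag{9}$$

*Furthermore, $\mathbb E f_{Km}(F_0)\lesssim\sigma^{-\beta}\big(c^Tz+\sum_jw_jP_j^\alpha\big)$.*

*Proof.* We may assume $R_j>0$. The sites at distance at least $R_j$ serve at least half of the demand of $j$. Let $U$ be the sum of $z_id_{ij}^{-s}$ over these sites. Hölder's inequality gives $2^{-p}\le P_j^\alpha U^\beta$, so $U^{-1/s}\lesssim P_j$.

By the Chernoff bound, $u_j(F_0)<\sigma U/2$ has probability at most $\exp(-\sigma UR_j^s/8)$. The expectation in (9) is therefore at most

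$$(\sigma U/2)^{-a/s}+R_j^a\exp(-\sigma UR_j^s/8)\lesssim(\sigma U)^{-a/s}.$$

For the last claim, (9) covers the customers with $m_j\le3R_j$. Suppose $m_j>3R_j$. Then every site $i\in\mathrm{ball}(j,R_j)$ has $t_i>2m_j/3$ and $d_{ij}<t_i/2$. Summing over these customers gives

$$\sum_{j:\,m_j>3R_j} w_jm_j^\alpha\le2\sum_iz_i\,w(\mathrm{ball}(i,t_i/2))\,(3t_i/2)^\alpha\lesssim c^Tz,$$

by the minimality of $t_i$. ∎

*Proof of Theorem 1.* Apply Lemma 6 with $\sigma=1$ to an optimal solution of the relaxation, and then apply Lemma 5 to $F_0$. The resulting set has expected total cost $O(z^{PR})$. This bounds the integrality gap.

For the scheme, we may assume $z^*>0$, since otherwise opening all free sites is optimal. By convex programming, compute a solution of the relaxation with value at most $2z^*$. Fix a small $\sigma$, let $q_j=Km_j$, and sample $F_0$ as in Lemma 6. Apply Lemma 3 with $\pi_i=\sigma^{-\beta-1}c_i$. Then

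$$\mathbb E\,c(F)\lesssim\sigma z^*,\qquad\mathbb E f_q(F)\lesssim\sigma^{-\beta}z^*.$$

Construct the customer terminals and the tree, with $\nu_2=0$. Run Lemma 1 with $B=\emptyset$ for every $k$. Apply Lemma 5 to each resulting set $F\cup S$, and return the best solution.

Let $O$ be optimal. Then $\sum_{i\in O\setminus F}J_i(F)\le\sigma^{-\beta-1}z^*$. Compare with $O\setminus F$ in Lemmas 1 and 4. The expected excess of the returned cost over $z^*$ is at most a constant times

$$\Big(\sigma+\sigma^{-\beta}(\eta^{\min\{\alpha,1\}}+\varepsilon_1+\varepsilon_2)+\varepsilon_0\eta^{-s}\sigma^{-\beta-1}\Big)z^*.$$

Choose $\sigma$, then $\eta,\varepsilon_1,\varepsilon_2$, and then $\varepsilon_0$, so that the expected excess is at most $\varepsilon z^*/2$. Markov's inequality finishes the proof. ∎

Two examples with $\alpha=1$ and $p=2$ show the limits of this result.

First, the relaxation alone is not accurate enough. Take one customer of weight $1$, a site of cost $1$ at distance $0$, and a free site at distance $1$. Then $z^*=1$, while $z^{PR}=\min_t(t+(1-t)^2)=3/4$.

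Second, the problem is NP-hard. Take an instance of exact cover by triples on $3k$ elements. Let the elements be customers of weight $1$ and let the triples be sites. Incident pairs have distance $1$, and all other pairs of distinct points have distance $2$. If $h$ sites are open and $n_j$ of them contain $j$, then

$$f=\sum_j \frac{2}{h+n_j}\ge \frac{C_0}{h},\qquad C_0=\frac{6k^2}{k+1}.$$

With $c_i=C_0/k^2$, the total cost is at least $2C_0/k$, with equality only for an exact cover. Every other solution exceeds this value by an inverse polynomial. Thus there is no deterministic fully polynomial scheme unless P = NP.

### 5.2. A Bound on the Number of Facilities

Now $z^*$ denotes the minimum of $f$ over the $k$-subsets of $M$, where $1\le k\le|M|$. The preceding algorithm opens extra sites, which is no longer allowed. We first make their number small relative to the distance from a known solution. We then show that equally many sites can be deleted cheaply.

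Let $X$ and $Y$ be finite sets of points. Call $x\in X$ *$H$-crowded by $Y$* if $|Y\cap\mathrm{ball}(x,r)|>H\,|X\cap\mathrm{ball}(x,2r)|$ for some $r\ge0$.

**Lemma 7.** *At most $|Y|/H$ points of $X$ are $H$-crowded by $Y$.*

*Proof.* This is the Vitali covering argument. Choose a witnessing ball for each crowded point. Scan the balls by decreasing radius, and keep each ball that is disjoint from those already kept. The doubles of the kept balls contain all crowded points. Now sum the defining inequality over the kept balls. ∎

**Lemma 8.** *Fix $\varepsilon>0$. Given $B\subseteq M$, $\Delta\ge1$ and $Z>0$ with $f(B)\le Z$, one can generate in polynomial time a random list of sets with the following property. For each $O$ with $|O\triangle B|\le\Delta$ and $f(O)\le Z$, with probability at least $1/2$ the list contains a set $S$ with $|S|\le|O|+\varepsilon\Delta$ and $f(S)\le f(O)+\varepsilon Z$.*

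*Proof.* Let $\sigma\le1/(4K)$ be small. Define $t_i$ and $m_j$ using the uniform opening cost $\bar c=Z/(\sigma\Delta)$. Let $b(j)$ be a site of $B$ nearest to $j$, at distance $d_j$, and put $q_j=d_j/\sigma$.

*Splitting the cost.* For $b\in B$ define

$$g_b(r)=\sum_{j:\,b(j)=b}w_j\Big(\min\Big\{\frac r{1-\sigma},\,2Kt_b\Big\}^\alpha-q_j^\alpha\Big)_+ .$$

We claim that every set $S$ satisfies

$$f_{Km}(S)\le f_q(S)+\sum_{b\in B}g_b(r_b(S))\le(1+O(\sigma))f(S). \tag{10}$$

We check this for one customer $j$, with $b=b(j)$. The left inequality is clear unless $\min\{r_j(S),Km_j\}>q_j$. In that case (3) gives $r_j(S)\le r_b(S)/(1-\sigma)$. Also $4d_j<m_j\le d_j+t_b$, so $m_j\le2t_b$, and the left inequality follows. For the right inequality, suppose that the term of $j$ in $g_b$ is positive. Then (3) gives $d_j\lesssim\sigma r_j(S)$. The two terms of $j$ sum to at most $w_j(r_b(S)/(1-\sigma))^\alpha\le(1+O(\sigma))w_jr_j(S)^\alpha$.

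*Fixing some sites.* Let $F_0$ contain each site of $B$ independently with probability $\sigma$. Apply (9) to the integer solution $B$, for which $R_j=d_j$ and $P_j=r_j(B)$. This gives $\mathbb Ef_q(F_0)\lesssim\sigma^{-\alpha-\beta}Z$. Apply Lemma 3 with the uniform price $\pi=\sigma^{-\alpha-\beta-1}Z/\Delta$. Then $\mathbb E|F\setminus F_0|\lesssim\sigma\Delta$.

For the analysis, let $O'$ consist of $O$, $F$, and the points of $B$ that are $(1/\sigma)$-crowded by $O\setminus B$. Since $\mathbb E|F_0\setminus O|\le\sigma\Delta$, Lemma 7 gives $\mathbb E|O'\setminus O|\lesssim\sigma\Delta$. The sets $O'\setminus F$ and $B\setminus F$ differ in at most $\Delta$ sites. By (9) with $a=\alpha+s$,

$$\mathbb E\sum_{i\in O'\setminus F}J_i(F)\le\Delta\pi+\mathbb E\sum_{j:\rho_j>0}w_j\rho_j^{\alpha+s}u_j(B)\le C_\sigma Z. \tag{11}$$

Here and below, $C_\sigma$ depends only on $\sigma$, $\alpha$ and $p$.

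*The algorithm.* Besides the customer terminals, we use a *site terminal* at each $b\in B$ for which $\rho_b=\min\{2Kt_b,r_b(F)\}$ is positive. Its function is $\varphi_b(u)=g_b\big((u_b(F)+u)^{-1/s}\big)$. When $\rho_b=0$, the term $g_b$ vanishes for all supersets of $F$.

Only customers in $\mathrm{ball}(b,t_b/2)$ contribute to $g_b$. Their total weight $W_b$ satisfies $W_bt_b^\alpha\lesssim\bar c$. We may therefore take

$$\lambda_b(u)=\beta(1-\sigma)^{-\alpha}W_b\max\{\rho_b^{-s},u\}^{-\beta-1},$$

which gives $\mu_b\lesssim\bar c$ and $\lambda_b(0)\lesssim\bar c\rho_b^s$.

Sample the tree with $\nu_2$ equal to the counting measure of $B$. Run Lemma 1 for every cardinality, with zero site costs and reference set $B\setminus F$. Apply Lemma 5, with cost $\bar c$, to each resulting set $F\cup S$. The outputs form the list.

*Errors at the site terminals.* We compare with $O'\setminus F$. A terminal $b\in O'$ has infinite potential and cost zero, so it contributes no error to $\sum\varphi$. There are at most $\Delta$ other site terminals, and none of them is crowded. For each such $b$ and every $r$,

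$$|(O'\setminus F)\cap\mathrm{ball}(b,r)|\le(1+1/\sigma)\,|B\cap\mathrm{ball}(b,2r)|.$$

Raise all distances from $b$ to sites outside $F$ to at least $\eta\rho_b$. Either this changes nothing, or the potential remains at least $(\eta\rho_b)^{-s}$. It thus costs $O(\eta^\alpha\bar c)$. Now apply Lemma 2 with $\nu=\nu_2$, $\rho=\eta\rho_b$, and $\chi$ equal to the counting measure of $O'\setminus F$ divided by $1+1/\sigma$. Conditional on $F$, passing to the tree costs in expectation $O(\varepsilon_0\sigma^{-1}\eta^{-s}\bar c\,Q_b)$, where

$$Q_b=\sum_{b'\in B}\min\{1,(\rho_b/d(b,b'))^s\}.$$

We set $Q_b=0$ if $\rho_b=0$. We claim that

$$\mathbb E\,Q_b\le3/\sigma. \tag{12}$$

The $n_0$ sites at distance zero contribute at most $n_0(1-\sigma)^{n_0}\le1/\sigma$. For any other site $b'$, put $a_{b'}=d(b,b')^{-s}$, and let $u^+$ be the potential at $b$ of the sites at positive distance. The term of $b'$ is at most $2a_{b'}/(a_{b'}+u^+(F_0\setminus\{b'\}))$. By independence, the expectation of this bound equals

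$$\frac2\sigma\,\mathbb E\Big[\mathbf 1_{b'\in F_0}\,\frac{a_{b'}}{u^+(F_0)}\Big].$$

These expectations sum to at most $2/\sigma$, which proves (12).

By (4), the factor $1-\varepsilon_1$ costs $O(\varepsilon_1\bar c)$ for each of these at most $\Delta$ terminals. Finally, the maximal active nodes are disjoint, so together they contain at most $(1+1/\gamma)\Delta$ sites of $B\setminus F$. The site terminals therefore contribute $O(\varepsilon_2\bar c\Delta/\gamma)$ to the last term in Lemma 1.

*Conclusion.* Combine these estimates with Lemmas 1 and 4, (10) and (11). The run with cardinality $|O'\setminus F|$ gives $f_{Km}(F\cup S)\le f(O)+\mathcal E$, where $\mathcal E\ge0$ and

$$\mathbb E\,\mathcal E\le O(\sigma)Z+C_\sigma\big(\eta^{\min\{\alpha,1\}}+\varepsilon_1+\varepsilon_0\eta^{-s}+\varepsilon_2/\gamma\big)Z.$$

Choose $\eta$ and $\varepsilon_1$, then $\varepsilon_0$ (which fixes $\Omega$ and $\gamma$), and then $\varepsilon_2$, so that $\mathbb E\,\mathcal E\lesssim\sigma Z$. With probability at least $1/2$, both $\mathcal E\lesssim\sigma Z$ and $|O'\setminus O|\lesssim\sigma\Delta$. Lemma 5 then adds at most $(Z+\mathcal E)/\bar c\lesssim\sigma\Delta$ sites, and its output has cost at most $f(O)+\mathcal E$. A small enough $\sigma$ proves the lemma. ∎

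We next compare two arbitrary solutions $X$ and $Y$, with $|X|\ge2$. Let $0<\theta\le1/4$. For $x\in X$ put $\tau_x=r_x(X\setminus\{x\})$, which is at most the distance from $x$ to any other point of $X$. Call $x$ *matched* if some $y\in Y$ has $d(x,y)<\theta\tau_x$, and fix one such $y$ as its *partner*. Different points have different partners. Let $\ell$ be the number of matched points, and let $Y'$ be the set of points of $Y$ that are not partners.

**Lemma 9.** *(i) Suppose $x$ is not $2$-crowded by $Y'$. Then the potential at $x$ of $Y$, excluding the partner of $x$ if it has one, is $O(\tau_x^{-s}+d(x,Y')^{-s})$.*

*(ii) There is a set $X_0\subseteq X$ with $|X_0|\ge|X|-\ell-(|Y|-\ell)/2$ such that*

$$\sum_{x\in X_0}\big(f(X\setminus\{x\})-f(X)\big)\lesssim\theta^{-\alpha}\big(f(X)+f(Y)\big).$$

*Proof.* (i) The partner of $x'\ne x$ is at distance at least $\frac34d(x,x')$ from $x$, so these partners contribute $O(\tau_x^{-s})$. The remaining points contribute

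$$\int_{d(x,Y')}^\infty sr^{-s-1}|Y'\cap\mathrm{ball}(x,r)|\,dr\le2\,d(x,Y')^{-s}+2^{s+1}\tau_x^{-s}.$$

(ii) Let $X_0$ be the set of unmatched points that are not $2$-crowded by $Y'$. Lemma 7 gives the bound on its size. By (i), $\tau_x\lesssim r_x(Y)/\theta$ for $x\in X_0$.

Fix a customer $j$ with $r_j(X)>0$. Deleting a site that supplies a fraction $t\le1/2$ of $u_j(X)$ multiplies the cost of $j$ by $1+O(t)$. These increases sum to $O(w_jr_j(X)^\alpha)$. At most one site $x$ supplies more than half, and it satisfies $d(j,x)\lesssim r_j(X)$. If this site is in $X_0$, two applications of (3) give

$$r_j(X\setminus\{x\})\le\tau_x+d(j,x)\lesssim\big(r_j(X)+r_j(Y)\big)/\theta.$$

If $r_j(X)=0$, a deletion matters only when $x$ is the unique site at distance zero, and the same bound applies. Summing over $j$ proves (ii). ∎

**Lemma 10.** *For every sufficiently small $\sigma>0$ there is a constant $\Gamma\ge1$ with the following property. Given a $k$-set $A$ with $Z=f(A)>0$, one can compute in polynomial time an integer $D\ge1$ and a set $B^*$ with $f(B^*)\lesssim Z$, such that some set $O^*$ satisfies*

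$$|O^*|=k-\lfloor\sigma D\rfloor,\qquad|O^*\triangle B^*|\le\Gamma D,\qquad f(O^*)\le z^*+O(\sigma)Z.$$

*Proof.* Delete the sites of $A$ one at a time, always choosing the one whose deletion increases $f$ least. Let the increases be $\delta_1,\dots,\delta_k$, where $\delta_k=\infty$. They are nondecreasing because $u^{-\beta}$ is convex. Let $D$ be the least index with $D\delta_D>Z$, and let $B$ be the set left after $D-1$ deletions. Then $|B|=k-D+1$ and $f(B)\le2Z$, and deleting any site of $B$ costs more than $Z/D$.

*Making room.* Start from an optimal $k$-set and delete $\lfloor\sigma D\rfloor$ sites as follows. Before each deletion, the current set $X$ has $|X|-|B|\ge D/2$. Lemma 9(ii), with $Y=B$ and $\theta=1/4$, gives $|X_0|\ge|X|-|B|$. Hence some deletion multiplies $f(X)+2Z$ by at most $1+O(1/D)$. The final set $O$ has $f(O)\le z^*+O(\sigma)Z\le2Z$.

If $|B|=1$, then $D=k$, and we may take $B^*=B$ and $O^*=O$. Assume from now on that $|B|\ge2$.

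*Matching.* Choose $\eta>0$ with $\eta+\eta^s\le\sigma$. Apply Lemma 9 with $X=B$, $Y=O$ and $\theta=\eta^2$. Each deletion from $B$ costs more than $Z/D$, so $|X_0|\lesssim\theta^{-\alpha}D$. Since $\big||O|-|B|\big|\le D$, both $|B|-\ell$ and $|Y'|$ are $O(\theta^{-\alpha}D)$.

Call $b\in B$ *tight* if it is matched, is not $2$-crowded by $Y'$, and has $d(b,Y')\ge\tau_b/4$. The open balls of radius $\tau_b/4$ are disjoint. Together with Lemma 7, this shows that all but $O(\theta^{-\alpha}D)$ sites of $B$ are tight.

*Recentering.* For $b\in B$ with $\tau_b>0$, let $I_b$ be the set of customers within distance $\eta\tau_b$ of $b$. These sets are disjoint. Let $b^*$ minimize $\sum_{j\in I_b}w_jd_{ij}^\alpha$ over the sites $i$ with $d(i,b)<\eta^2\tau_b$. If $\tau_b=0$, put $b^*=b$ and $I_b=\emptyset$. The set $B^*=\{b^*:b\in B\}$ is computed without knowing $O$.

For $j\in I_b$, (3) gives $r_j(B\setminus\{b\})\ge(1-\eta)\tau_b\ge d(j,b)$, so $d(j,b)\lesssim r_j(B)$. For $j\notin I_b$ we have $d(j,b^*)\le(1+\eta)d(j,b)$. The choice of $b^*$ now gives $f(B^*)\lesssim f(B)$.

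Form $O^*$ from $O$ by replacing the partner of each tight $b$ by $b^*$. Then $|O^*|=|O|$ and $|O^*\triangle B^*|\lesssim\theta^{-\alpha}D$.

Let $b$ be tight with partner $o$. By Lemma 9(i), $\tau_b\lesssim r_b(O\setminus\{o\})$. For $j\in I_b$ we have $d(j,o)\le2\eta\tau_b$, so (3) gives $d(j,o)\le(1+O(\eta^s))\,r_j(O)$. By the choice of $b^*$, the total cost of $I_b$ under $O^*$ is at most $1+O(\eta^s)$ times its cost under $O$. For a customer in none of these sets $I_b$, each replacement multiplies the corresponding distance by at most $(1+\eta)/(1-\eta)$. Hence $f(O^*)\le(1+O(\sigma))f(O)$. ∎

*Proof of Theorem 2.* Let $A$ be a $k$-set with $f(A)>0$. Apply Lemma 10. Then apply Lemma 8 to $B^*$, with $\Delta=\Gamma D$, accuracy $\sigma/\Gamma$, and $Z$ a sufficiently large constant multiple of $f(A)$. With probability at least $1/2$, the list contains a set $S$ with

$$|S|\le k-\lfloor\sigma D\rfloor+\sigma D<k+1,\qquad f(S)\le z^*+O(\sigma)f(A).$$

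Thus $|S|\le k$. Choose $\sigma$ so that the error is at most $\varepsilon f(A)/4$, where $\varepsilon\le1$. Repeat the random step to make failure exponentially unlikely. If the best feasible set found improves on $A$, pad it to $k$ sites and let it replace $A$.

Start from any $k$-set $A_0$, and stop if the cost becomes zero. After $t$ rounds the cost is at most $z^*/(1-\varepsilon/4)+(\varepsilon/4)^tf(A_0)$. On nonempty sets, the positive values of $f$ have logarithms polynomially bounded in the input size. Polynomially many rounds therefore give cost at most $(1+\varepsilon)z^*$, including when $z^*=0$. ∎

### 5.3. Fuzzy c-Means

*Proof of Theorem 3.* We may assume $k<n$. Let $T=\lceil1/\varepsilon\rceil$. Let $M$ contain $k$ copies of each average of $T$ data points, with repetitions allowed. Then $|M|\le kn^T$.

Fix a feasible solution of (2). For each $i$, consider the weights $w_jx_{ij}^p$. If they all vanish, any center will do. Otherwise their centroid minimizes $\sum_jw_jx_{ij}^p\|y_j-\zeta\|^2$. Take $\zeta$ to be the average of $T$ independent samples drawn in proportion to these weights. By the variance identity, the expected value of the sum is $1+1/T$ times its minimum.

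Hence the centers can be moved to $k$ distinct elements of $M$ while the cost grows by a factor of at most $1+\varepsilon$. Apply Theorem 2 to $M$ with $\alpha=2$, choose the optimal memberships for the resulting centers, and rescale $\varepsilon$. ∎

## 6. Conclusions

For every fixed $p>1$, facility location with transportation costs $d^\alpha x^p$ has a randomized polynomial-time approximation scheme in arbitrary metrics, with either opening costs or a cardinality bound. The same holds for fuzzy c-means in any dimension. The APX-hardness of the classical problems thus disappears as soon as the exponent exceeds one.

The perspective relaxation is within a constant factor of the optimum of (1), and the scheme uses it to find the scale of each customer. Our bounds do not explain the much smaller gaps observed in [16]. It also remains open whether the exponent of the running time can be made independent of $\varepsilon$, and whether opening costs and a cardinality bound can be handled together.
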